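# Decentralized Exploration in Multi-Armed Bandits: the Optimal Trade-off between Messages and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized exploration, randomly activated players search for an $\epsilon$-optimal arm among $K$ by broadcasting messages, and the messages of any one player should not reveal the answer. Féraud, Alami and Laroche solve this problem with $MK-1$ messages, where $M$ grows with the privacy level. We give an algorithm that works with any budget of $B$ messages above a floor of order $\min\{K\ln\frac1\delta,\ \ln^2\frac1{\epsilon\delta}\}$, where $\delta$ is the failure probability. The messages of a player are of no help in guessing a good arm. The sample complexity is an explicit function of $B$ and of the activation probabilities, which the algorithm does not know. Under mild conditions, we prove that this function is optimal up to a universal constant for each activation distribution, even among non-private algorithms that know the distribution.

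## 1 Introduction

### 1.1 Motivations

A service that compares several options on its users' devices does not decide when a device is used. It also wants the devices to transmit little, since transmissions cost energy and disclose information. Féraud, Alami and Laroche (2019) formalized this situation and proposed Decentralized Elimination.

Let $L=\ln(1/\delta)$, let $\eta$ be the privacy level, and let $M=\lfloor\ln\delta/\ln\eta\rfloor\ge2$. Their Theorem 1 bounds the number of messages by $MK-1$. Theorem 2 and Corollary 1 of their extended version bound the number of samples by

$$O\left(\frac{KL}{\epsilon^2Mp_M}+\frac{L}{p_M^2}\right),\tag{1}$$

where $p_M$ is the $M$-th largest activation probability. We ask how many samples are really needed for a given number of messages.

### 1.2 Principle

Decentralized Elimination spends $M$ messages on every arm that it discards. Our players instead stay silent unless they have seen something unusual, which has two benefits. Most arms are discarded without ever being named. Moreover, in a large population the first players to reach a given level of evidence do so much sooner than a typical player. Our lower bound shows that these two effects account for all that can be gained, up to a constant.

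### 1.3 Related works

A single learner needs $\Theta(KL/\epsilon^2)$ samples in the worst case (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004).

Féraud (2016) studies randomly activated players with a server. He argues that an optimal speed-up with $N$ players requires about $NK$ messages. The argument presumes that a player contributes to an arm only by reporting on it, a premise that we drop. Rio et al. (2023) continue the work of Féraud et al. with two-level successive elimination schemes, for $(\epsilon,\eta)$-privacy and for differential privacy. Wang et al. (2024) allow arbitrary activations and obtain a near-optimal gap-dependent sample complexity with $\tilde O(NK)$ messages to and from a server.

For synchronous players, Hillel et al. (2013) and Tao et al. (2019) count rounds of communication. Karpov and Zhang (2023) obtain a speed-up of $\Omega(N/\ln^2K)$ with $O(N\ln^2K)$ words exchanged with a coordinator, and give a lower bound linear in the speed-up. Here, as in Féraud et al., a broadcast counts as one message. We know of no earlier tight trade-off in this model.

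We borrow several techniques:

- Transmitting only informative observations is the censoring of Rago et al. (1996). Transmitting when a random walk leaves an interval is the level-triggered sampling of Fellouris and Moustakides (2011).
- Knockout tournaments with increasing accuracy appear in Feige et al. (1994) and Falahatgar et al. (2017).
- Selecting an arm from a random subset and then resampling it is due to Hillel et al. (2013).
- Counting by random signals is standard in distributed monitoring (Cormode et al., 2011).
- The lower bound uses the product structure of transcripts, as in Braverman et al. (2016), and a martingale argument of Pinelis (1994).

### 1.4 Our contribution

Section 2 fixes the model. Section 3 presents Censored Exploration. Theorem 1 gives its privacy, correctness and communication cost, and Theorem 2 gives its sample complexity. Corollary 1 improves the first term of (1) and removes the second, with $O(M+\ln^2\frac1{\epsilon\delta})$ messages whatever the number of arms. Section 4 gives the matching lower bound, Theorem 3.

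For $N\ge M$ equally likely players and a fixed $\eta$, the upper bounds compare as follows, up to constants.

| | Messages | Samples |
|---|---|---|
| Decentralized Elimination | $KL$ | $NK/\epsilon^2+N^2L$ |
| This paper, $N\le KL/\ln K$ | $\min\{KL,\ln^2\frac1{\epsilon\delta}\}$ | $KL/\epsilon^2$ |
| This paper, any $N$ | $KL+N$ | $KL/\epsilon^2$ |

## 2 The decentralized exploration problem

There are $N\ge2$ players and $K\ge2$ arms. Pulls of arm $k$ give independent rewards in $[0,1]$ with mean $\mu_k$. Let $\mu^*=\max_k\mu_k$, and let $\mathcal K_\epsilon=\{k:\mu_k\ge\mu^*-\epsilon\}$ be the set of $\epsilon$-optimal arms. We assume $\epsilon\le1/8$ and $\delta\le1/16$. All implied constants are universal.

At each step, independently of the past, player $n$ is activated with probability $p_n$. She reads the *board*, which holds all earlier messages. She then pulls an arm and may post messages. The algorithm stops when the board determines its output, which each player learns at her next activation. The sample complexity is the number of steps until it stops.

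The players know neither the $p_n$ nor the number of elapsed steps. For the analysis, we order $p_1\ge\dots\ge p_N>0$ and write $P_m=p_1+\dots+p_m$, with $P_m=1$ for $m>N$.

Let $\mathcal M_n$ consist of the messages of player $n$ and their dates. Féraud et al. call an algorithm $(\epsilon,\eta)$-private when an adversary who knows the algorithm and one player's messages cannot name an $\epsilon$-optimal arm with probability above $1-\eta$. Such a statement needs a prior on instances. We take any prior that is invariant under renumbering of the arms.

**Definition 1 (blind algorithm).** An algorithm is *blind* if, for every instance and every $n$, the law of $\mathcal M_n$ is unchanged when the arms are cyclically renumbered.

For a blind algorithm, $\mathbb P(k\in\mathcal K_\epsilon\mid\mathcal M_n)$ does not depend on $k$. Every guess therefore succeeds with probability $\mathbb E|\mathcal K_\epsilon|/K$, as it would without any message. Thus a blind algorithm is $(\epsilon,\eta)$-private for every $\eta$ that any algorithm can attain. Both notions concern the interception of one player, since a reader of the whole board necessarily learns the output.

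**Definition 2 (trade-off function).** For an integer $B\ge1$, let

$$x=\ln\left(1+\sqrt{KL/B}\right),\qquad y_m=x+\ln(e+m/B),$$

$$T^*(B)=\frac1{\epsilon^2}\min_{1\le m\le N}\left\{\frac{KL}{P_m}+\frac{x^2}{p_m\,y_m}\right\}.$$

The first term is the time that the $m$ most frequent players need to collect $KL/\epsilon^2$ samples. The quantity $x$ measures the evidence that a message must carry, and the second term is the time until enough of these players hold such evidence.

## 3 Censored Exploration

### 3.1 Subroutines

We use universal constants $C_0\ge4$ and $C_1$, fixed in the proof of Theorem 1, and set

$$B_0=\min\left\{C_0KL,\ C_1\ln^2\tfrac1{\epsilon\delta}\right\}.$$

Fix an integer budget $B\ge B_0$. The algorithm runs in phases whose boundaries can be read from the board. A player who sees that a new phase has begun abandons what she was doing. When a step requires no reward, she pulls any arm and ignores the result.

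**Local selection.** We use Median Elimination (Even-Dar et al., 2006). Given a list of $b$ arms, an accuracy $\gamma\in(0,1)$ and $\delta'\le1/2$, it makes $O(b\gamma^{-2}\ln(1/\delta'))$ pulls. With probability at least $1-\delta'$, it returns an entry whose mean is within $\gamma$ of the best in the list. We allow repeated entries, and we pad the procedure to a fixed length.

**Walks.** To make one step of the *walk of $k$ against $k'$*, a player tosses a fair coin.

- On heads she pulls $k$. She moves by $+1$ with probability equal to the reward, and by $-1$ otherwise.
- On tails she does the same with $k'$ and the opposite signs.

The walk starts at $0$, and its steps are independent with mean, or *drift*, $\mu_k-\mu_{k'}$. The opponent may also be a number $\tau\in[0,1]$, treated as an arm with constant reward $\tau$. Given an integer level $h\ge1$, let $g_d(j)$ be the probability that a walk with drift $d$ reaches $h$ within $j$ steps.

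**Tournament.** The input is a set of $K'$ arms with $C_0K'L\le B$. Let $z=\sqrt{C_0K'L/B}\le1$ and $\rho=0.95$. For $i\ge0$, let

$$\epsilon_i=\frac{\epsilon\rho^i}{40},\qquad h_i=\left\lceil\frac{z\rho^i}{\epsilon}\right\rceil,\qquad R_i=\left\lceil\frac{24(L+i)}{(h_i\epsilon_i)^2}\right\rceil.$$

In round $i$, the remaining arms are grouped in order of their names into $a_i$ pairs, with at most one arm left over. Each player performs consecutive trials of exactly $2h_i^2$ activations. In a trial, she draws a pair uniformly and runs its walk.

When the walk first reaches $\pm h_i$, she posts the favored arm as a vote, unless the pair already has $R_i$ votes. A pair with $R_i$ votes is *decided*: the arm with fewer votes is removed, with ties broken by name. The round ends when $\lceil a_i/2\rceil$ pairs are decided. The tournament ends when one arm remains.

**Poll.** Polls are used only when $B<C_0KL$. In that case let

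$$r=\left\lfloor\frac{B}{200C_0L}\right\rfloor,\qquad s=\left\lceil\ln\frac Kr\right\rceil.$$

For $C_1$ large enough, $1\le r\le K/200$. It follows that $s\ge6$, $sr\le K/2$ and $s=\Theta(x)$.

$\mathrm{Poll}(\tau,\gamma,\ell,v)$ takes a threshold $\tau$, an accuracy $\gamma$, an integer $\ell$ and a value $v\in\{1,r\}$. Let

$$h=\lceil4s/\gamma\rceil,\qquad H_0=\lceil2h/\gamma\rceil,\qquad w=8\ell K/v.$$

Each player performs one trial of size $1$, followed by trials of size $s$. A trial of size $b$ has three stages.

1. Draw $b$ arms independently and uniformly.
2. If $b>1$, select one by Median Elimination with accuracy $\gamma$ and $\delta'=1/2$.
3. Run the walk of this arm against $\tau$ for exactly $H_0$ steps. Its first visit to $h$, if any, is a *success* for the arm.

Algorithm 1 specifies which successes are posted.

The players also need to know when they have been silent for long enough. At step $j$ of the walk, whatever its position, the player earns the *work* $b\,(g_\gamma(j)-g_\gamma(j-1))$. She then posts a *tick* with probability $\ell/(2w)$ times this work, which is at most $sr/(16K)<1$. The poll ends at the $\ell$-th tick.

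### 3.2 Algorithm description

With a large budget, a tournament on all arms suffices. With a small budget, a bisection first finds a threshold that few arms exceed, together with a set $W$ that contains an arm not far below it. A last poll looks for arms clearly above the threshold. The tournament is then played on the resulting short list.

Let $I$ be the least integer with $(3/4)^I\le\epsilon/4$. For $0\le i\le I$, let $\gamma_i=(3/4)^i/8$ and $\ell_i=\lceil18(L+I-i)\rceil$.

**Algorithm 1: Censored Exploration**

1. The first two distinct players to be activated post independent uniform keys $U_1,U_2\in\mathbb Z_K$. From then on, arm $k$ is named $k+U_1+U_2\bmod K$.
2. If $B\ge C_0KL$, return the winner of the tournament on all arms.
3. Set $[\mathrm{lo},\mathrm{hi}]=[0,1]$, and let $W$ consist of the arm named $0$.
4. For $i=0,\dots,I-1$, let $\tau=(\mathrm{lo}+\mathrm{hi})/2$ and run $\mathrm{Poll}(\tau,\gamma_i,\ell_i,r)$. The arms of the first $\ell_i$ successes are posted.
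   - If $\ell_i$ successes were posted, set $\mathrm{lo}=\tau-2\gamma_i$ and replace $W$ by the posted arms.
   - Otherwise set $\mathrm{hi}=\tau+2\gamma_i$.
5. Let $\tau=\mathrm{hi}+\gamma_I$. If $\tau\le1$, run $\mathrm{Poll}(\tau,\gamma_I,\ell_I,1)$. Successes are posted up to a limit of $\ell_I$ per arm and $2r\ell_I$ in total. Add to $W$ every arm posted $\ell_I$ times in this poll.
6. Return the winner of the tournament on $W$.

### 3.3 Analysis of the algorithm

**Theorem 1.** *For every integer $B\ge B_0$, Censored Exploration is blind and returns an $\epsilon$-optimal arm with probability at least $1-\delta$. It never posts more than $B$ messages, and each message is an arm index or a tick.*

**Theorem 2.** *For every integer $B\ge B_0$ and every activation distribution, with probability at least $1-\delta$, Censored Exploration returns an $\epsilon$-optimal arm within*

$$O\left(T^*(B)+\frac{L}{1-p_1}\right)\ \text{samples}.$$

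The second term is the wait for the keys. Since $T^*(B)\ge KL/\epsilon^2$, it can be dropped whenever $p_1\le1-\epsilon^2/K$.

**Corollary 1.** *For all $B\ge1$, we have $T^*(B)\le4KL/(\epsilon^2P_B)$. Hence, for $2\le M\le N$, Censored Exploration with $\max\{M,\lceil B_0\rceil\}$ messages has sample complexity*

$$O\left(\frac{KL}{\epsilon^2P_M}+\frac L{1-p_1}\right).\tag{2}$$

Since $P_M\ge Mp_M$ and $1-p_1\ge Mp_M/2$, the bound (2) is at most a constant times the first term of (1) alone. The number of messages is $O(M+\ln^2\frac1{\epsilon\delta})$, and it is also $O(MK)$ when $M\ge L$. An elementary variant with longer messages covers the remaining case, which corresponds to weak privacy requirements.

**Proposition 1.** *For $M\le L$, there is a blind algorithm that posts $2M+2$ messages, each containing at most $\min\{M,K\}$ numbers. With probability at least $1-\delta$, it returns an $\epsilon$-optimal arm within (2) samples.*

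**Remark 1.** Individual rewards can also be protected from a reader of the whole board, by randomized response as in Gajane et al. (2018). Let $a=\tanh(\alpha/2)$, and replace each reward $Y$ by a bit of mean $(1-a)/2+aY$. This is $\alpha$-locally differentially private, and it multiplies all gaps by $a$. Theorems 1 and 2 then apply with $a\epsilon$ in place of $\epsilon$ in the parameters and the bounds.

## 4 A lower bound for decentralized exploration

In this section, the players may know the $p_n$ and the entire activation sequence, and they may share randomness. Messages are arbitrary finite strings, recorded with their senders and dates. The output may depend on the board and on all shared information. No privacy is required.

**Theorem 3.** *Let $B\ge1$ be an integer with $N\le Be^{x/\epsilon}$. This holds for every $B$ if $N\le KL/\epsilon^2$. Suppose that, on every Bernoulli instance, an algorithm posts at most $B$ messages in expectation and returns an $\epsilon$-optimal arm within $T$ steps with probability at least $1-\delta$. Then $T=\Omega(T^*(B))$.*

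Thus, under this condition on $N$, the minimax sample complexity is $\Theta(T^*(B))$ for every $B\ge B_0$ and every distribution with $p_1\le1-\epsilon^2/K$. This holds with or without privacy.

**Corollary 2.** *For equally likely players, $T^*(B)=\epsilon^{-2}(KL+Nx^2/y_N)$. To attain the centralized rate $O(KL/\epsilon^2)$:*

1. *$O(\ln^2\frac1{\epsilon\delta})$ messages suffice if $N\le KL/\ln K$;*
2. *$\Theta(N)$ messages are necessary and sufficient if $KL\le N\le KL/\epsilon^2$.*

The communication cost therefore passes from a quantity independent of $N$ and $K$ to one linear in $N$, while $N$ grows only by a factor $\ln K$.

## 5 Conclusion and future works

We have determined how samples trade against messages in decentralized exploration, as a function of the activation distribution. One algorithm attains the trade-off without knowing that distribution, and privacy against the interception of one player costs it two messages.

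The trade-off remains open for budgets below $B_0$ and for populations larger than $Be^{x/\epsilon}$. Our bounds are worst-case over stationary rewards, so gap-dependent and non-stationary versions are also open. The constants are large, and we make no claim about empirical performance.

## 6 Proofs

If $Y$ is Poisson, or a sum of independent $[0,1]$-valued variables, the Chernoff bounds give

$$\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8},\qquad\mathbb P(Y\ge b)\le e^{-b/6}\quad\text{for }b\ge2\mathbb EY.\tag{3}$$

Each phase uses fresh randomness and is analyzed conditionally on the past. Within a phase the trials do not depend on the board, so we may imagine that they continue forever.

### 6.1 Walks and polls

**Lemma 1.** *Fix a level $h\ge1$.*

1. *$g_d(j)$ is nondecreasing in $d$, and $g_{-d}(j)\le e^{-2dh}g_d(j)$ for $d\ge0$.*
2. *The exit time from $(-h,h)$ is independent of the exit sign. For $d\ge0$, this sign has mean at least $\tanh(hd)$.*
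3. *$g_0(2h^2)\ge1/4$. If $hd\ge4$ and $j\ge2h/d$, then $g_d(j)\ge1/2$.*
4. *If $J$ is Poisson with mean $\lambda$, then $\mathbb Eg_0(J)\ge\frac1{16}e^{-8h^2/\lambda}$.*

*Proof.* Monotonicity follows by coupling. A path ending at $h$ has $h$ more upward than downward steps. Under drift $d\ge0$, its reflection therefore has $(\frac{1-d}{1+d})^h\le e^{-2dh}$ times its probability, whatever its length. This proves items 1 and 2, which are classical facts about the gambler's ruin.

The fair walk has mean exit time $h^2$, so Markov's inequality and symmetry give $g_0(2h^2)\ge1/4$. For $j\ge2h/d$, Chebyshev's inequality bounds the probability of being below $h$ at step $j$ by $4/(jd^2)\le2/(hd)$. This proves item 3.

After $J$ steps, the fair walk is at $A-A'$, where $A$ and $A'$ are independent Poisson variables of mean $\lambda/2$. Let $\mathbb Q$ be the law obtained by adding to $A$ an independent Poisson variable of mean $2h$. That variable is at least $h$ with probability at least $1/2$, by Chebyshev's inequality. Hence $\mathbb Q(A-A'\ge h)\ge1/4$. Since $\mathbb E(d\mathbb Q/d\mathbb P)^2=e^{8h^2/\lambda}$, item 4 follows from Cauchy–Schwarz. ∎

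**Lemma 2.** *With probability at least $1-4e^{-\ell/6}$, $\mathrm{Poll}(\tau,\gamma,\ell,v)$ has the following properties.*

- *(a) It is over by the time the total work reaches $4w$.*
- *(b) The arms of mean at most $\tau-\gamma$ have fewer than $\ell r/v$ successes in total.*
- *(c) If $v=r$ and at least $r$ arms have mean at least $\tau+2\gamma$, there are at least $\ell$ successes.*
- *(d) If $v=1$, fewer than $r$ arms have mean above $\tau-\gamma$, and $\mu^*\ge\tau+2\gamma$, then a fixed best arm $k^*$ has at least $\ell$ successes.*

*Proof.* Condition on the activations. The work of each step is then deterministic and at most $s\le w$, and the ticks are independent. The steps after which the total work is still below $w$ produce at most $\ell/2$ ticks in expectation. The steps until it reaches $4w$ produce at least $2\ell$. By (3), except with probability $2e^{-\ell/6}$, property (a) holds and the final work lies in $[w,5w]$.

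Now condition also on such an outcome of the ticks. Ticks do not depend on arms or rewards, so the trials remain independent, and each is cut off at a fixed point. A trial of size $b$ that has made $j$ walk steps has work $u=b\,g_\gamma(j)$.

By Lemma 1, this trial succeeds with an arm of mean at most $\tau-\gamma$ with probability at most $e^{-8s}u$. The expected number of such successes is at most $5we^{-8s}\le\ell r/(2v)$, because $e^{-s}\le r/K$ and $s\ge6$.

In case (c), the list contains an arm of mean at least $\tau+2\gamma$ with probability at least $1-(1-r/K)^b\ge br/(2K)$. The selected arm then has mean at least $\tau+\gamma$ with probability at least $1/2$. So the trial succeeds with probability at least $ur/(4K)$.

In case (d), consider the event that one entry is $k^*$ and all others have mean at most $\tau-\gamma$. Its probability is at least $\frac bK(1-\frac rK)^{b-1}\ge\frac b{2K}$. Given this event, $k^*$ is selected with probability at least $1/2$. So the trial is a success for $k^*$ with probability at least $u/(4K)$.

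In either case the relevant expected count is at least $wv/(4K)=2\ell$. The two cases exclude each other, so two more applications of (3) finish the proof. ∎

### 6.2 Proof of Theorem 1

**Part 1: privacy.** Fix a player $n$ and condition on the activations. At least one key is posted by another player. Renumber each arm $k$ as $k+a$, and subtract $a$ from that key. The keys remain independent and uniform, and each name refers to the same reward distribution as before. The two executions can thus be coupled so that all other messages and dates coincide. Hence $\mathcal M_n$ has the same law in both.

**Part 2: communication.** Each round of a tournament removes at least one fifth of the remaining arms, so $a_i\le K'(4/5)^i$. Also, $z\rho^{2i}/40\le h_i\epsilon_i\le1$. Since $\rho^4>4/5$,

$$\sum_ia_iR_i\le\frac{25\cdot40^2K'}{z^2}\sum_{i\ge0}(L+i)\left(\frac4{5\rho^4}\right)^i\le\frac{C_0K'L}{2z^2}=\frac B2,$$

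where the second inequality fixes $C_0$. If the algorithm returns at step 2, it has posted at most $B/2+2\le B$ messages.

Otherwise $B\ge C_1\ln^2\frac1{\epsilon\delta}$. Step 5 posts at most $2r\ell_I\le B/4$ successes. The keys, the ticks and the successes of step 4 number at most $2+2\sum_i\ell_i=O(\ln^2\frac1{\epsilon\delta})$. Finally, $|W|\le2r+\ell_0$, so $C_0|W|L\le B/100+O(\ln^2\frac1{\epsilon\delta})$. For $C_1$ large enough, the total is at most $B$ and $W$ is a valid input for the tournament.

**Part 3: the short list.** Suppose that every poll satisfies Lemma 2. This fails with probability at most $4\delta^3/(1-e^{-3})$. After $i$ iterations of step 4, we have $\mathrm{hi}-\mathrm{lo}=(3/4)^i$, and two invariants hold:

- $W$ contains an arm of mean at least $\mathrm{lo}$;
- fewer than $r$ arms have mean above $\mathrm{hi}$.

Both hold initially. An update of $\mathrm{lo}$ and $W$ preserves the first by (b). An update of $\mathrm{hi}$ preserves the second by (c).

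If $\mu^*<\mathrm{hi}+3\gamma_I$ after step 4, then $\mu^*-\mathrm{lo}\le\frac{11}8\cdot\frac\epsilon4$, so $W$ already contains an $\epsilon/2$-optimal arm. Otherwise the poll of step 5 is run. The arms of mean above $\mathrm{hi}$ are posted fewer than $r\ell_I$ times in total. By (b), so are the other arms. The overall limit is therefore not reached, and (d) shows that $k^*$ joins $W$.

**Part 4: the tournament.** In round $i$, extend each walk until it exits. Condition on the activations, the pairs drawn and all exit times. These determine which trials post votes and which pairs are decided. By Lemma 1, the exit signs remain independent and keep their laws.

Fix a best remaining arm. If its opponent is worse by more than $\epsilon_i$, each vote, viewed as a sign in its favor, has mean at least $\tanh(h_i\epsilon_i)\ge h_i\epsilon_i/2$. By Hoeffding's inequality, the arm is then removed with probability at most

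$$\exp\left(-R_i(h_i\epsilon_i)^2/8\right)\le e^{-3(L+i)}.$$

Outside these events, the best remaining mean decreases in total by at most $\sum_i\epsilon_i=\epsilon/2$. The output is therefore $\epsilon$-optimal except with probability $5\delta^3/(1-e^{-3})\le6\delta^3\le\delta$. ∎

### 6.3 Proof of Theorem 2

Place the steps at the points of a Poisson process of rate one. In a period of length $t$ that begins at a stopping time, the numbers $J_n$ of activations of the players are independent Poisson variables of means $tp_n$.

**Lemma 3.** *Let $1\le s\le H$, $w>0$ and $m\le N$. Let $G\ge0$ satisfy $G(j)\ge\frac s4(\frac jH-2)$. Then $\mathbb P(\sum_nG(J_n)<w)\le e^{-w}$ whenever*

$$t\ge\frac{16Hw}{sP_m}+\frac{8H}{p_m}.\tag{4}$$

*Suppose also that $G\ge g_0/4$ at level $h$, that $H=O(h^2/s)$, and that $w\le Be^{O(s)}$. Then the same conclusion holds for some*

$$t=O\left(\frac{Hw}{sP_m}+\frac{h^2}{p_m\,(s+\ln(e+m/B))}\right).\tag{5}$$

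*Proof.* Under (4), we have $tP_m\ge16Hw/s\ge16w$. Since $P_m\ge mp_m$, we also have $tP_m\ge8Hm$. By (3), $\sum_{n\le m}J_n\ge tP_m/2$ except with probability $e^{-w}$. In that case,

$$\sum_{n\le m}G(J_n)\ge\frac s4\left(\frac{tP_m}{2H}-2m\right)\ge\frac{s\,tP_m}{16H}\ge w.$$

Let $C$ be a large constant. If $\ln(e+m/B)\le Cs$, the right side of (4) is of order at most (5). Otherwise $\ln(m/w)\ge\frac12\ln(e+m/B)$ and $m\ge2^{14}w$. Take $t=16h^2/(p_m\ln(m/w))$, which satisfies (5). By item 4 of Lemma 1,

$$\mathbb E\sum_{n\le m}g_0(J_n)\ge\frac m{16}\sqrt{\frac wm}\ge8w.$$

By (3), this sum is at least $4w$ except with probability $e^{-w}$. ∎

Fix an index $m$ that attains the minimum in $T^*(B)$.

**Part 1: polls.** In poll $i$, a trial of size $s$ has a fixed length $H=O(s/\gamma_i^2)=O(h^2/s)$, with $H\ge H_0\ge s$. Let $G(j)$ be the work of a player after $j$ activations. By Lemma 1, her first trial gives

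$$G(j)\ge g_{\gamma_i}(\min\{j,H_0\})\ge g_0(j)/2.$$

She has also completed at least $j/H-2$ trials of size $s$, each with work at least $s/2$.

We have $\ell_i\le B$ and $r\ell_I\le B$, so $4w\le32BK/r\le32Be^s$ in every poll. Apply Lemma 3 with target $4w$. On the event of Lemma 2, except with probability $e^{-4w}\le e^{-3(L+I-i)}$, poll $i$ lasts

$$O\left(\frac1{\gamma_i^2}\left[\frac{K\ell_i}{P_m}+\frac{x^2}{p_my_m}\right]\right).$$

Here we used $s=\Theta(x)$. Since $\gamma_i=\Theta(\epsilon(4/3)^{I-i})$, these durations sum to $O(T^*(B))$.

**Part 2: the tournament.** In round $i$, assign work $g_0(j)$, at level $h_i$, to a trial that has made $j$ steps. By Lemma 1, the work of a player satisfies the hypotheses of Lemma 3 with $s=1$, $H=2h_i^2$ and $w=64a_iR_i\le32B$.

If $h_i\ge2$, then $h_i\le2z\rho^i/\epsilon$. Except with probability $e^{-w}$, the total work then reaches $w$ within time

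$$O\left(\frac{a_i(L+i)}{\epsilon_i^2P_m}+\frac{z^2\rho^{2i}}{\epsilon^2p_m\ln(e+m/B)}\right).\tag{6}$$

If $h_i=1$, a player with $j$ activations has work at least $j/4$. Time $8w$ then suffices by (3), so (6) holds again.

Condition on activations for which the work has reached $w$. Whatever its pair, a trial of $j$ steps has exited with probability at least $g_0(j)$. For a fixed set of at least half the pairs, the number of exits is thus a sum of independent indicators with mean at least $32a_iR_i$. If the round is not over, some such set has fewer than $a_iR_i$ exits. By (3), this has probability at most $2^{a_i}e^{-4a_iR_i}\le e^{-3(L+i)}$.

Summing (6) over $i$ shows that the tournament lasts

$$O\left(\frac{KL}{\epsilon^2P_m}+\frac{z^2}{\epsilon^2p_m\ln(e+m/B)}\right).$$

If $B\ge C_0KL$, then $z=O(x)$ and $x\le1$. Otherwise $z\le1$ and $x=\Omega(1)$. In both cases $z^2/\ln(e+m/B)=O(x^2/y_m)$, so the duration is $O(T^*(B))$.

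**Part 3: conclusion.** Both keys are posted within time $6L/(1-p_1)$, except with probability $2\delta^3$. Let $t\ge9L$ bound the total duration. By (3), at most $2t$ steps occur by time $t$, except with probability $\delta^3$. Together with the events of Section 6.2, the failure probabilities sum to less than $16\delta^3\le\delta$. ∎

### 6.4 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Let $m$ be the largest index at most $\min\{B,N\}$ with $p_m\ge P_B/(2B)$. It exists because $p_1\ge P_B/B$, and it satisfies $P_m\ge P_B/2$. Since $x^2\le KL/B$ and $y_m\ge1$, each term inside the minimum of Definition 2 is at most $2KL/P_B$ at this $m$. Theorem 2 now gives (2). ∎

**Proposition 1.** Begin with step 1 of Algorithm 1, which makes the algorithm blind. Two phases follow.

In the first, each player repeatedly runs Median Elimination on all arms, with accuracy $\epsilon/2$ and $\delta'=\delta^{2/M}$. The first $M$ results are posted. In the second, each player repeatedly pulls every posted arm $\lceil8\ln(2M/\delta^2)/(M\epsilon^2)\rceil$ times. The first $M$ vectors of averages are posted, and the arm with the best overall average is returned.

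All runs have fixed lengths, so the activations alone determine which ones are posted. Some posted arm is $\epsilon/2$-optimal, except with probability $\delta^2$. By Hoeffding's inequality, all overall averages are accurate within $\epsilon/4$, except with probability $\delta^2$. The output is then $\epsilon$-optimal.

Since $M\le L$, we can pad all runs to a length $H=\Theta(KL/(M\epsilon^2))$. Apply (4) with $s=3L/M$, $w=3L$ and $G(j)=s\lfloor j/H\rfloor$, choosing $m$ as in the preceding proof with $B=M$. Each phase lasts $O(HM/P_M)$, except with probability $\delta^3$. Part 3 of Section 6.3 completes the proof. ∎

### 6.5 Proof of Theorem 3

First suppose that $N\le KL/\epsilon^2$, and let $a=\sqrt{N/B}$. Then

$$e^{x/\epsilon}\ge(1+\epsilon a)^{1/\epsilon}\ge(1+a/8)^8\ge a^2,$$

where the last step is the AM–GM inequality for $\frac13,\frac13,\frac13,\frac a8$. This proves the assertion about the hypothesis.

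**Part 1: the information required.** Let $\theta=4\epsilon\le1/2$. Under $\mathbb P_0$, all arms are Bernoulli with mean $1/2$. Under $\mathbb P_k$, arm $k$ instead has mean $(1+\theta)/2$, and it is the only $\epsilon$-optimal arm. Let $X$ consist of the activations and the shared randomness. Let $\Pi$ be the board after $T$ steps.

At least $K/2$ arms $k$ are returned by time $T$ with $\mathbb P_0$-probability at most $1/2$. Under $\mathbb P_k$, the same event has probability at least $1-\delta$. By data processing,

$$\sum_k\mathrm{KL}\big(\mathbb P_0^{X,\Pi}\,\|\,\mathbb P_k^{X,\Pi}\big)\ge\frac K2\left(\frac L2-\ln2\right)\ge\frac{KL}8.$$

Let $\omega_n$ consist of player $n$'s private randomness and her table of potential rewards. Given $X$, the event $\{\Pi=\pi\}$ has the form $\bigcap_n\{\omega_n\in A_n(\pi)\}$, and the $\omega_n$ are independent. The likelihood ratio of the board therefore factorizes over the players.

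Let $\mathbb P_{n,k}$ be the law in which only player $n$'s rewards are drawn from instance $k$. Taking expected logarithms in the factorization gives

$$\sum_nD_n\ge\frac{KL}8,\qquad\text{where } D_n=\sum_k\mathrm{KL}\big(\mathbb P_0^{X,\Pi}\,\|\,\mathbb P_{n,k}^{X,\Pi}\big).\tag{7}$$

**Part 2: the information from one player.** Fix $n$, and condition on $X$ and on all $\omega_{n'}$ with $n'\ne n$. Write $\mathbb E$ for the conditional expectation under $\mathbb P_0$. Let $t$ be the number of pulls of player $n$, and let $\sigma=\theta^2t$. If the algorithm stops early, we let her keep pulling silently until step $T$.

Encode her rewards as signs $\xi=\pm1$. The likelihood ratio of her observations under $\mathbb P_{n,k}$ is $\Lambda_k=\prod(1+\theta\xi)$, the product being over her pulls of $k$.

Let $S$ be the event that she posts at least one message. Let $q$ and $q_k$ be its conditional probabilities under $\mathbb P_0$ and $\mathbb P_{n,k}$. On $S$, the board is a function of her observations and private randomness. Off $S$, it takes a single fixed value. Put $f(u)=u-1-\ln u$. By data processing, $D_n\le\mathbb E_0d$, where

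$$d=F+\sum_k(1-q)f\left(\frac{1-q_k}{1-q}\right),\qquad F=\sum_k\mathbb E[f(\Lambda_k)\mathbf 1_S].$$

Terms corresponding to null events are zero. Jensen's inequality gives

$$d\le\sum_k\mathbb Ef(\Lambda_k)=-\frac t2\ln(1-\theta^2)\le\sigma.\tag{8}$$

In particular, $D_n\le\theta^2Tp_n$.

The sum added to $F$ in $d$ is the information carried by silence. We claim that

$$d\le(2+16\sigma)F+4\sigma q.\tag{9}$$

To see this, note that

$$(1-q)f\left(\frac{1-q_k}{1-q}\right)=\int_q^{q_k}\frac{u-q}{1-u}\,du,\qquad\mathbb E[f(\Lambda_k)\mathbf 1_S]\ge qf\left(\frac{q_k}q\right)=\int_q^{q_k}\frac{u-q}u\,du.$$

There are three cases.

- If $q>1/4$, then (9) follows from (8).
- If $q\le1/4$ and all $q_k\le1/2$, the first integral is at most the second. Hence $d\le2F$.
- If $q\le1/4$ and some $q_k>1/2$, then $F\ge\int_{1/4}^{1/2}2(u-\frac14)\,du=\frac1{16}$. Again (9) follows from (8).

Let $Z\in\mathbb R^K$ hold the sums of her signs on each arm, and set

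$$V=2\theta\|Z\|_2+\sigma+\sqrt\sigma.$$

Since $\ln(1+\theta\xi)=\xi\operatorname{artanh}\theta+\frac12\ln(1-\theta^2)$, the vector $(\ln\Lambda_k)_k$ has Euclidean norm at most $V$. From $f(e^u)\le u^2e^{|u|}/2$ we get $\sum_kf(\Lambda_k)\le V^2e^V/2$.

Let $\varphi(u)=(e^u-1)^2$, so that $\varphi(u)\ge u^2e^u$ and $\varphi(x)=KL/B$. As $\sigma\le\min\{V,V^2\}$, inequality (9) yields

$$D_n\le\mathbb E_0\left[\big((1+8V)V^2e^V+4V^2\big)\mathbf 1_S\right]\le\mathbb E_0[\varphi(9V)\mathbf 1_S].\tag{10}$$

**Part 3: infrequent players.** Assume for now that $x\ge\epsilon$. The hypothesis on $N$ then gives $y_n\le3x/\epsilon$.

Let $\beta=32y_n/x\ge2+16/x$. Since $(\ln\varphi)'(u)\le2+2/u$, the function $\varphi(u)e^{-\beta u}$ is nonincreasing for $u\ge x/8$. Splitting (10) according to whether $9V\le x/8$, we obtain

$$D_n\le\varphi(x/8)\left(\mathbb P_0(S)+e^{-4y_n}\,\mathbb E_0e^{9\beta V}\right).\tag{11}$$

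For $a\ge0$, a vector $\zeta$ and a coordinate vector $e_k$,

$$\tfrac12\cosh(a\|\zeta+e_k\|_2)+\tfrac12\cosh(a\|\zeta-e_k\|_2)\le\cosh(a\|\zeta\|_2)\cosh a.$$

Indeed, $u\mapsto\cosh(a\sqrt u)$ is convex. For fixed $\|\zeta\|_2$, the left side is therefore largest when $\zeta$ is parallel to $e_k$, and equality holds in that case.

Under $\mathbb P_0$, each pull adds a fair sign to one coordinate of $Z$. By induction, $\mathbb E_0[e^{a\|Z\|_2}\mid X]\le2e^{a^2t/2}$, however the arms are chosen. Take $a=18\beta\theta$, and use $\beta\ge1$ and $9\beta\sqrt\sigma\le1+21\beta^2\sigma$. This gives

$$\mathbb E_0[e^{9\beta V}\mid X]\le2e^{1+\kappa t},\qquad\kappa=192\beta^2\theta^2.$$

Here $\kappa$ is a constant times $(\epsilon y_n/x)^2$, so it is bounded by a universal constant. Since $t$ is binomial with parameters $T$ and $p_n$, there is a universal $C$ such that

$$\mathbb E_0e^{\kappa t}\le\exp\big(Tp_n(e^\kappa-1)\big)\le\exp\big(CTp_n\epsilon^2y_n^2/x^2\big).$$

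Call $n$ *infrequent* if $CTp_n\epsilon^2y_n\le x^2$. For such a player, $\mathbb E_0e^{9\beta V}\le2e^{2y_n}$.

The probabilities $\mathbb P_0(S)$ sum over the players to at most $B$. Moreover,

$$\sum_ne^{-2y_n}\le\int_0^\infty\frac{du}{(e+u/B)^2}=\frac Be.$$

By convexity of the exponential, $\varphi(x/8)\le\varphi(x)/64$. Therefore (11) gives

$$\sum_{n\text{ infrequent}}D_n\le2B\varphi(x/8)\le\frac{KL}{32}.\tag{12}$$

**Part 4: conclusion.** By (7) and (12), some player is not infrequent. Let $m$ be the largest such index. By definition, $T>x^2/(C\epsilon^2p_my_m)$. By (7), (8) and (12), we also have $\theta^2TP_m\ge3KL/32$. These two inequalities give $T=\Omega(T^*(B))$.

It remains to treat $x<\epsilon$. Then $N\le eB$, so $P_B\ge1/e$, and Corollary 1 gives $T^*(B)=O(KL/\epsilon^2)$. Meanwhile (7) and (8) give $\theta^2T\ge KL/8$. ∎

### 6.6 Proof of Corollary 2

For equally likely players, $m=N$ minimizes both terms of Definition 2.

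For item 1, take $B=\lceil B_0\rceil\ge L$. Then $x^2/y_N\le x\le2\ln K$, and Theorem 2 applies.

For item 2, $B=\lceil C_0N\rceil$ suffices by Corollary 1 and Theorem 2. Conversely, suppose that $B$ messages attain the centralized rate. Let $a=N/(KL)\ge1$. Theorem 3 gives $ax^2/y_N=O(1)$.

- If $B\ge KL$, then $x^2\ge KL/(4B)$ and $y_N\le2\ln(e+N/B)$. Hence $N/B=O(\ln(e+N/B))$, so $N/B=O(1)$.
- If $B<KL$, then $x\ge\ln2$ and $N/B\le ae^{2x}$. Hence $y_N\le3x+\ln(e+a)=O(x\ln(e+a))$, and $ax/\ln(e+a)=O(1)$. Both $a$ and $x$ are therefore bounded, and again $N/B=O(1)$. ∎

## References

- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. ACM Transactions on Algorithms, 2011.
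- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh. Maximum selection and ranking under noisy comparisons. ICML, 2017.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM Journal on Computing, 1994.
- G. Fellouris, G. V. Moustakides. Decentralized sequential hypothesis testing using asynchronous communication. IEEE Transactions on Information Theory, 2011.
- R. Féraud. Network of bandits insure privacy of end-users. arXiv:1602.03779, 2016.
- R. Féraud, R. Alami, R. Laroche. Decentralized exploration in multi-armed bandits. ICML, 2019. Extended version: arXiv:1811.07763.
- P. Gajane, T. Urvoy, E. Kaufmann. Corrupt bandits for preserving local privacy. ALT, 2018.
- E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NIPS, 2013.
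- N. Karpov, Q. Zhang. Communication-efficient collaborative best arm identification. AAAI, 2023.
- S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- C. Rago, P. Willett, Y. Bar-Shalom. Censoring sensors: a low-communication-rate scheme for distributed detection. IEEE Transactions on Aerospace and Electronic Systems, 1996.
- A. Rio, M. Barlier, I. Colin, M. Soare. Multi-agent best arm identification with private communications. ICML, 2023.
- C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.
- Z. Wang, C. Li, C. Song, L. Wang, Q. Gu, H. Wang. Pure exploration in asynchronous federated bandits. UAI, 2024.
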